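# No Prescribed Convex Iteration Scheme for Nonexpansive Mappings Converges Strongly in Both $\ell_2$ and a Nonsmooth Space

Claude

*Autonomous unpublished manuscript*

We consider all iteration schemes built from a nonexpansive mapping by compositions and convex combinations, with coefficients fixed in advance. We show that if such a scheme converges strongly to a fixed point in $\ell_2$ whenever one exists, then it fails to do so in every nonsmooth Banach space. Hence none works in all uniformly convex spaces. We also construct one explicit adaptive scheme for a finite family of nonexpansive mappings. In any Banach space, it converges strongly to a common fixed point from every initial point if and only if every nonempty closed convex invariant set contains such a point.

## 1. Introduction and preliminaries

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $T_1,\dots,T_N:C\to C$ be nonexpansive, that is,
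$$\|T_ix-T_iy\|\le\|x-y\|,\quad x,y\in C.\tag{1.1}$$
Put $\Phi=\bigcap_i\operatorname{Fix}(T_i)$. The space $X$ is *smooth* if each unit vector has only one norming functional.

In a Hilbert space, Zeng and Yao [2] studied an implicit iteration perturbed by a Lipschitzian, strongly monotone mapping $F$. Wang [3] and Liou, Yao, and Chen [1] studied explicit versions, which include
$$x_{n+1}=\beta x_n+(1-\beta)\big[Wx_n-\lambda_n\mu F(Wx_n)\big].\tag{1.2}$$
Here $\beta\in(0,1)$, $\lambda_n\in[0,1)$, $\mu>0$ is sufficiently small, and $W$ is the $W$-mapping [4] of the family, with constant weights in $(0,1)$.

**Theorem 1.1** (see [1, 3]). *Let $C=X$ be a Hilbert space and $\Phi\ne\emptyset$.*

(i) *If $\sum\lambda_n<\infty$, then (1.2) converges weakly to a point of $\Phi$. The convergence is strong exactly when $\liminf d(x_n,\Phi)=0$.*

(ii) *If $\lambda_n\to0$ and $\sum\lambda_n=\infty$, then (1.2) converges strongly to a point of $\Phi$.*

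Both regimes have classical counterparts in Banach spaces.

**Theorem 1.2** (see [5–7]). *Let $T:C\to C$ be nonexpansive with a fixed point.*

(i) *If $C$ is compact, then $x_{n+1}=\frac12(x_n+Tx_n)$ converges strongly to a fixed point.*

(ii) *If $X$ is uniformly smooth, then so does $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$.*

Without compactness, methods of the first kind can fail in $\ell_2$ [10–14]. Methods of the second kind need no compactness, but their convergence theorems assume some smoothness; see, for example, [8]. The projection method of [9] assumes smoothness too. Liou, Yao, and Chen [1, Questions 1.4] asked for an explicit scheme that needs no extra hypothesis on the iterates. In Banach spaces this leads to two questions.

**Questions 1.3.** (i) Can some scheme with prescribed coefficients dispense with both compactness and smoothness, at least in uniformly convex spaces?

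(ii) When is there a strongly convergent explicit scheme if the coefficients may depend on the computed vectors?

We answer both questions for schemes made of compositions and convex combinations. A *word* is a formal expression obtained from $I$ by finitely many operations
$$w\mapsto T_iw,\qquad (w,w')\mapsto\alpha w+(1-\alpha)w',\quad 0\le\alpha\le1.\tag{1.3}$$
By induction, a composition of words is a word. Every $W$-mapping is a word.

A *prescribed scheme* is an arbitrary sequence $\{w_n\}$ of words in one symbol $T$, and its iterates are $x_n=w_n(T)x_0$. No relation between different $w_n$ is assumed. The scheme is *valid in $X$* if $\{x_n\}$ converges strongly to a fixed point for every closed convex $C\subset X$, every nonexpansive $T:C\to C$ with a fixed point, and every $x_0\in C$.

The Mann, Ishikawa, Halpern, and Cesàro processes are prescribed schemes, as are all their multistep mixtures. Schemes for families specialize to this form on taking all $T_i=T$. So do viscosity and perturbed schemes on taking the contraction $f\equiv x_0$, or $Fx=x-x_0$ with $\lambda_n\mu\le1$. Negative coefficients and projections onto auxiliary sets are not covered.

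For question (ii) we introduce the following scheme. List the words that use only $\alpha=\frac12$ as $V_1=I,V_2,\dots$, once and for all. Given test points $z_1,z_2,\ldots\in C$, put
$$U_{n,0}=I,\qquad U_{n,k}=V_jU_{n,k-1}\quad(1\le k\le n),\qquad x_n=U_{n,n}x_0,\tag{1.4}$$
where $j=j(n,k)$ is the least index $j\le n$ such that
$$\|V_lV_jU_{n,k-1}z_i-V_jU_{n,k-1}z_i\|\le2^{-k}\quad\text{for all }l\le n,\ i\le k.\tag{1.5}$$
If there is no such index, take $j=1$. Unless stated otherwise, all $z_i$ equal $x_0$. Each $x_n$ requires finitely many evaluations, midpoints, and comparisons of norms.

Our tool for question (i) is a random walk. Expanding convex combinations, we can write any word in $T$ as
$$w=\alpha_0I+\sum_{i=1}^r\alpha_iTw^{(i)},\qquad\alpha_i\ge0,\quad\sum_{i=0}^r\alpha_i=1.\tag{1.6}$$
Repeating this for the $w^{(i)}$ gives a finite tree of words. A walker starts at the root at time $0$. At the node (1.6), it halts with probability $\alpha_0$ and moves to $w^{(i)}$ with probability $\alpha_i$.

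Let $\zeta$ be the total number of moves. Let $v_m$ be the node occupied at time $m\le\zeta$, put $v_m=\dagger$ for $m>\zeta$, and let $\mathcal F_m$ be generated by $v_0,\dots,v_m$. Thus $\{\zeta\ge m\}\in\mathcal F_m$. Stopping times refer to this filtration and are set to $\infty$ when they exceed $\zeta$.

**Lemma 1.4.** *Let $T:C\to C$ be nonexpansive with $T0=0$, and let $u\in C$. Put $Y_m=v_m(T)u$ for $m\le\zeta$ and $Y_m=0$ otherwise. Then $Y_0=w(T)u$ and*
$$Y_m=\mathbb E\big[1_{\{\zeta=m\}}u+TY_{m+1}\mid\mathcal F_m\big].\tag{1.7}$$
*On $\{m\le\zeta\}$,*
$$Y_m=u+\mathbb E\Big[\sum_{m<l\le\zeta}(TY_l-Y_l)\Bigm|\mathcal F_m\Big],\tag{1.8}$$
*and, if $\phi\ge0$ is convex on $C$ with $\phi\circ T\le\theta\phi$ for some $\theta>0$,*
$$\phi(Y_m)\le\phi(u)\,\mathbb E[\theta^{\zeta-m}\mid\mathcal F_m].\tag{1.9}$$
*If the tree has height $d$ and $T':C\to C$, then $\|w(T)u-w(T')u\|\le d\sup_{y\in C}\|Ty-T'y\|$.*

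*Proof.* Formula (1.7) is (1.6) at the current node. The other assertions follow from (1.6) by induction on the height. □

Fix a free ultrafilter on $\mathbb N$ and write $\operatorname{Lim}$ for the limit in $n$ along it. For a scheme $\{w_n\}$, let $\mathbb P_n$ and $\mathbb E_n$ refer to the walk of $w_n$. Define the *predictability* $\gamma$ of the scheme by
$$\Gamma_n(a,b)=\max_\sigma\mathbb P_n(a\le\zeta-\sigma\le b),\qquad\gamma=\inf_{a\ge1}\sup_{b\ge a}\operatorname{Lim}\Gamma_n(a,b),\tag{1.10}$$
where $\sigma$ ranges over stopping times. It measures how well the halt can be announced long in advance. The alternative $\gamma>0$ or $\gamma=0$ extends the two regimes of Theorem 1.1 to all schemes.

Several ingredients have earlier sources. The slow spiral in Proposition 2.2 follows the idea of Baillon [11] and Hundal [13]. The oscillation in Proposition 2.3 is akin to that of Kohlberg and Neyman [15]. Definition (1.10) is suggested by the classical distinction between predictable and totally inaccessible stopping times. Condition (a) of Theorem 2.6 is a form of Bruck's conditional fixed point property [16], from which he obtained nonexpansive retractions. Rule (1.5) uses Gold's identification by enumeration [17]. For the computability of fixed points in uniformly convex spaces, see Neumann [18].

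## 2. Main results

Our first result answers Question 1.3(i) in the negative.

**Theorem 2.1.** *If a prescribed scheme is valid in $\ell_2$ and in a Banach space $X$, then $X$ is smooth.*

The theorem follows at once from the next two propositions.

**Proposition 2.2.** *If $\gamma>0$, there is a nonexpansive $S:\ell_2\to\ell_2$ with $S0=0$ such that $w_n(S)e_1$ does not converge strongly to a fixed point of $S$.*

*Proof.* **Step 1: a spiral.** Let $\{e_j\}$ be the standard basis. For each $j\ge1$, divide the quarter circle from $e_j$ to $e_{j+1}$ into $2^{j+2}$ arcs of length $\delta_j=\pi2^{-j-3}$. List the division points in order as $q_0=e_1,q_1,\dots$. For $k\ge1$ write
$$q_k=\cos\varphi\,e_j+\sin\varphi\,e_{j+1},\qquad \nu_k=-\sin\varphi\,e_j+\cos\varphi\,e_{j+1},\qquad\delta_j\le\varphi\le\pi/2.$$
Then $\langle q_l,\nu_k\rangle\ge0$ for all $l\ge k$. Let
$$P_ky=y+\max\{0,-\langle y,\nu_k\rangle\}\,\nu_k,$$
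which is the projection onto a half-space. Put $p_0=e_1$ and $p_k=P_kp_{k-1}$. Then $p_k=r_kq_k$, where $r_k$ is the product of the cosines of the first $k$ arcs. Hence
$$1\ge r_k\ge1-\tfrac12\sum_j2^{j+2}\delta_j^2=1-\pi^2/32>\tfrac12.$$

We will choose $0<\varepsilon_k\le\varepsilon_{k-1}/2$, with $\varepsilon_0=1$, and set
$$S_K=I+\sum_{k=1}^K\varepsilon_k(P_k-I),\qquad S=I+\sum_{k=1}^\infty\varepsilon_k(P_k-I).$$
These mappings are nonexpansive and fix $0$. Like each $P_k$, they preserve
$$\Omega=\{y:\|y\|\le1,\ y_j\ge0\text{ for all }j\}.$$
If $Sy=y$, then $\langle Sy-y,y\rangle=0$ gives $\langle y,\nu_k\rangle\ge0$ for all $k$. Every $-e_j$ occurs among the $\nu_k$, so $0$ is the only fixed point of $S$ in $\Omega$.

Let $Q_k$ be the convex cone generated by $q_{k-1}$ and $q_k$, and let $L_k=I-\varepsilon_k\langle\cdot,\nu_k\rangle\nu_k$. The projections $P_i$ with $i<k$ fix $Q_k$ pointwise, and $\langle\cdot,\nu_k\rangle\le0$ on $Q_k$. Therefore
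$$S_K=L_K\ \text{ on }Q_K,\qquad\|S_Ky-L_ky\|\le2\varepsilon_{k+1}\|y\|\quad(y\in Q_k,\ k<K).\tag{2.1}$$

**Step 2: the parameters.** Put $\eta=\gamma/40$, $\eta_k=2^{-k}\eta$, and $a_0=b_0=0$. For $k=1,2,\dots$, make the following choices in order.

(A) Choose $\varepsilon_k\le\varepsilon_{k-1}/2$ with $(b_{k-1}+1)\varepsilon_k\le\eta_k$. Step 5 imposes one more upper bound for some $k$.

(B) Choose an integer $a_k>b_{k-1}$ with $(1-\varepsilon_k)^{a_k-b_{k-1}}\le\eta_k$. Put
$$\rho^k_m=\mathbb P_n(m\le\zeta\le m+a_k\mid\mathcal F_m).$$

(C) Choose $\tau_k\in(0,\eta_k)$ such that
$$\operatorname{Lim}\mathbb P_n(\zeta\ge a_k,\ \tau\le\rho^k_{\zeta-a_k}<\tau_k)\le\eta_k\quad\text{for all }\tau\in(0,\tau_k).$$
This is possible because $\operatorname{Lim}\mathbb P_n(\zeta\ge a_k,\ \rho^k_{\zeta-a_k}\ge\tau)$ is bounded and monotone in $\tau$. Call a time $m$ a *$k$-alarm* if $\rho^k_m\ge\tau_k$.

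(D) Choose an integer $b_k\ge a_k$ such that
$$\operatorname{Lim}\mathbb P_n(\text{some $k$-alarm $m$ has }b_k<\zeta-m\le B)\le\eta_k\quad\text{for all }B.$$
To see that this is possible, note that $\sum_m\mathbb E_n\rho^k_m\le a_k+1$. So the expected number of $k$-alarms is at most $(a_k+1)/\tau_k$. The series $\sum_i\operatorname{Lim}\mathbb P_n(\zeta-i\text{ is a $k$-alarm})$ therefore converges, and we take a small tail.

Now fix $K\ge1$ with $q_K=e_{J+1}$ for some $J$. Using only the choices made for $k\le K$, we will prove that
$$\operatorname{Lim}\|w_n(S_K)e_1\|>2\eta.\tag{2.2}$$

Let $Y_m$ be as in Lemma 1.4 for $T=S_K$ and $u=e_1$. It takes values in $\Omega_J=\Omega\cap\operatorname{span}\{e_1,\dots,e_{J+1}\}$. Define
$$h(y)=y_{J+1},\qquad\Lambda(y)=\sum_{j\le J}\omega_jy_j,$$
where $\omega_J=1$ and $\omega_j=\omega_{j+1}\cot\delta_j$ for $j<J$. For $k\le K$ we have $h(\nu_k)\ge0$ and $\Lambda(\nu_k)\le0$. If $\nu_k=-e_j$, then $P_ky-y=-y_je_j$ on $\Omega$. Consequently, on $\Omega_J$,
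$$h\circ S_K\ge h,\qquad\Lambda\circ S_K\le(1-\varepsilon_K)\Lambda,\qquad\|\cdot\|\le h+\Lambda.\tag{2.3}$$
By (1.7), $h(Y_m)$ is a nonnegative supermartingale.

**Step 3: an event on which all alarms are accurate.** By (1.10), there are an integer $b$ and stopping times $\sigma$, one for each $n$, such that
$$\operatorname{Lim}\mathbb P_n(b_K<\zeta-\sigma\le b)\ge\gamma-\eta.$$
Since $\sum_i\operatorname{Lim}\mathbb P_n(\zeta-\sigma=i)\le1$, we can fix an integer $B>b$ with
$$\operatorname{Lim}\mathbb P_n(B\le\zeta-\sigma\le B')\le\eta/\omega_1\quad\text{for all }B'.\tag{2.4}$$
Let $\sigma_k$ be the first $k$-alarm at or after $\sigma$. Define
$$D=\{\sigma\le\zeta,\ \rho^K_\sigma<\tau_K\}\in\mathcal F_\sigma,\qquad D'=D\cap\{\zeta-\sigma<B\},$$
$$G=D'\cap\{a_k\le\zeta-\sigma_k\le b_k\text{ for }1\le k\le K\}.$$
By (D) with $k=K$, we have $\operatorname{Lim}\mathbb P_n(D')\ge\gamma-2\eta$. On $D'\setminus G$, one of the following occurs.

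- We have $\zeta-\sigma\le a_K$. Within $D$, this has probability at most $\tau_K\le\eta$.
- For some $k\le K$, we have $a_k\le\zeta-\sigma<B$ and $\rho^k_{\zeta-a_k}<\tau_k$. For all $i\ge0$ and $\tau>0$, conditioning on $\mathcal F_{\sigma+i}$ gives
$$\mathbb P_n(\zeta=\sigma+i+a_k,\ \rho^k_{\sigma+i}<\tau)\le\tau.$$
By (C), the limiting probability for this $k$ is at most $\eta_k+B\tau$. Since $\tau$ is arbitrarily small, it is at most $\eta_k$.
- For some $k\le K$, a $k$-alarm $m$ has $b_k<\zeta-m\le B$. By (D), the limiting probability for this $k$ is at most $\eta_k$.

It follows that
$$\operatorname{Lim}\mathbb P_n(D'\setminus G)\le3\eta,\qquad\operatorname{Lim}\mathbb P_n(G)\ge\gamma-5\eta=35\eta.\tag{2.5}$$

**Step 4: comparison with an approximate orbit.** For $1\le k\le K$, put
$$u_l=\begin{cases}p_k+(1-\varepsilon_k)^{l-b_{k-1}}(p_{k-1}-p_k),&b_{k-1}\le l<a_k,\\ p_k,&a_k\le l\le b_k,\end{cases}$$
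and let $u_l=p_K$ for $l>b_K$. Then $u_0=e_1$. Moreover, $u_l\in Q_k$ for $a_{k-1}\le l\le b_k$, and $u_l\in Q_K$ for all $l\ge a_{K-1}$.

For $b_{k-1}\le l<b_k$ we have $u_{l+1}=L_ku_l$, apart from an error of norm at most $\eta_k$ at $l=a_k-1$. Thus (2.1) and (A) give
$$\sum_{l\ge0}\|u_{l+1}-S_Ku_l\|\le\sum_{k=1}^K\eta_k+\sum_{k=1}^{K-1}2\varepsilon_{k+1}b_k\le2\eta.\tag{2.6}$$

For $0\le i\le B$, let $\mathcal G_i=\mathcal F_{\sigma+i}$ and
$$\widetilde Y_i=1_DY_{\sigma+i},\qquad\xi_i=1_{G\cap\{\zeta\ge\sigma+i\}}\,u_{\zeta-\sigma-i},\qquad Z_i=\mathbb E_n[\xi_i\mid\mathcal G_i].$$
Let $k(i)$ be the least $k\in\{1,\dots,K\}$ with $\sigma_k\le\sigma+i$, and let $k(i)=K$ if there is none. This index is $\mathcal G_i$-measurable.

Suppose that $\xi_i\ne0$ and $k(i)=k$. The definition of $G$ gives $\zeta-\sigma-i\ge a_{k-1}$, and also $\zeta-\sigma-i\le b_k$ when $k<K$. Hence $\xi_i\in Q_{k(i)}$ always, and so $Z_i\in Q_{k(i)}$. It also follows that, for each outcome and each $k<K$, at most $b_k+1$ indices $i$ satisfy $k(i)=k$ and $\xi_i\ne0$.

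The linear mapping $L_{k(i)}$ commutes with $\mathbb E_n[\,\cdot\mid\mathcal G_i]$. Applying (2.1) to both $\xi_i$ and $Z_i$, we obtain
$$\sum_{i=0}^B\mathbb E_n\big\|\mathbb E_n[S_K\xi_i\mid\mathcal G_i]-S_KZ_i\big\|\le\sum_{k=1}^{K-1}4\varepsilon_{k+1}(b_k+1)\le2\eta.\tag{2.7}$$

By (1.7) and (2.6), for $0\le i<B$,
$$\widetilde Y_i=\mathbb E_n\big[1_{D\cap\{\zeta=\sigma+i\}}e_1+S_K\widetilde Y_{i+1}\mid\mathcal G_i\big],$$
$$\xi_i=1_{G\cap\{\zeta=\sigma+i\}}e_1+S_K\xi_{i+1}+R_i,\qquad\text{where }\sum_i\|R_i\|\le2\eta.$$
Condition the second identity on $\mathcal G_i$ and subtract it from the first. Take expected norms, use the nonexpansiveness of $S_K$, and sum over $i$. Since $Z_B=0$, (2.7) yields
$$\mathbb E_n\|\widetilde Y_0-Z_0\|\le\mathbb P_n(D'\setminus G)+4\eta+\mathbb E_n\|\widetilde Y_B\|.\tag{2.8}$$

By optional stopping, both $\mathbb E_nh(\widetilde Y_0)$ and $\mathbb E_nh(\widetilde Y_B)$ are at most $h(Y_0)$. By (1.9) and (2.3), for every $B'>B$,
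$$\mathbb E_n\Lambda(\widetilde Y_B)\le\omega_1\big[\mathbb P_n(B\le\zeta-\sigma\le B')+(1-\varepsilon_K)^{B'-B}\big].$$
So (2.4) gives $\operatorname{Lim}\mathbb E_n\Lambda(\widetilde Y_B)\le\eta$.

Finally, $\xi_0=1_Gp_K$ and $h(p_K)\ge\frac12$. Combining these facts with (2.3) and (2.8), we get
$$\tfrac12\mathbb P_n(G)\le\mathbb E_nh(Z_0)\le2h(Y_0)+\mathbb P_n(D'\setminus G)+4\eta+\mathbb E_n\Lambda(\widetilde Y_B).$$
By (2.5), $\frac{35}2\eta\le2\operatorname{Lim}h(Y_0)+8\eta$. This proves (2.2).

**Step 5: conclusion.** Whenever the construction reaches an index $K$ with $q_K=e_{J+1}$, use (2.2) to select $n_J\ge J$ with $\|w_{n_J}(S_K)e_1\|>2\eta$. Let $d$ be the height of the tree of $w_{n_J}$, and require $2d\varepsilon_{K+1}\le\eta$ in the next choice (A).

Since $\|Sy-S_Ky\|\le2\varepsilon_{K+1}$ on $\Omega$, Lemma 1.4 gives $\|w_{n_J}(S)e_1\|>\eta$ for every $J$. The iterates lie in the closed set $\Omega$, where $0$ is the only fixed point. They therefore do not converge strongly to a fixed point. □

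**Proposition 2.3.** *Let $X$ be nonsmooth. There are a two-dimensional subspace $E\subset X$ and a point $v\in E$ with the following property. For every scheme with $\gamma=0$, there is a nonexpansive $T:E\to E$ with $T0=0$ such that $w_n(T)v$ does not converge to a fixed point of $T$.*

*Proof.* Take a unit vector $e$ with distinct norming functionals $f_1,f_2$. They are linearly independent, so some $v$ satisfies $f_1(v)=1$ and $f_2(v)=-1$. Let $E=\operatorname{span}\{e,v\}$. Convex combinations of $f_1$ and $f_2$ show that
$$|s+\kappa t|\le\|se+tv\|\quad\text{whenever }|\kappa|\le1.\tag{2.9}$$

Let $g,\psi$ be $1$-Lipschitz functions vanishing at $0$, with $g$ nondecreasing. Define
$$T(se+tv)=\big(s+\psi(g(t))\big)e+\big(t-g(t)\big)v.$$
If $x-x'=se+tv$, then for some $\lambda\in[0,1]$ and $|\kappa|\le1$,
$$Tx-Tx'=(1-\lambda)(x-x')+\lambda(s+\kappa t)e.$$
Thus $T$ is nonexpansive by (2.9).

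We first choose $g$. Put $c_i=2^{-2i-6}$ for $i\ge1$. Since $\gamma=0$, there are integers $a_i$ with $\operatorname{Lim}\Gamma_n(a_i,b)\le c_i$ for all $b$. With $\varepsilon_0=1$, choose $0<\varepsilon_i\le\varepsilon_{i-1}/2$ such that $2\varepsilon_ia_i\le c_i$, and set
$$g(t)=\sum_{i\ge1}\varepsilon_i(t-2^{-i})_+.$$
Then $0<g(t)\le t$ for $t>0$, and $g(t)\le2\varepsilon_i$ for $t\le2^{1-i}$.

Apply Lemma 1.4 with $u=v$, and write $Y_m=s_me+t_mv$. The numbers $t_m$ lie in $[0,1]$ and do not depend on $\psi$. All fixed points of $T$ have $t\le0$. We may therefore assume that $t_0\to0$ as $n\to\infty$, since otherwise $\psi=0$ proves the proposition.

We claim that, for each $i\ge1$,
$$\operatorname{Lim}\mathbb E_n\sum_{m=1}^{\zeta}g(t_m)1_{\{2^{-i}<t_m\le2^{1-i}\}}\le2^{-i-2}.\tag{2.10}$$
Apply (1.9) with $\phi=(t-2^{-i-1})_+$ and $\theta=1-\varepsilon_{i+1}$, and choose $b\ge a_i$ with $\theta^b\le2^{-i-2}$. If $t_m>2^{-i}$, it follows that $\mathbb P_n(0\le\zeta-m\le b\mid\mathcal F_m)\ge2^{-i-2}$. Hence at least one of the following holds:
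$$\mathbb P_n(0\le\zeta-m<a_i\mid\mathcal F_m)\ge2^{-i-3},\tag{2.11}$$
$$\mathbb P_n(a_i\le\zeta-m\le b\mid\mathcal F_m)\ge2^{-i-3}.\tag{2.12}$$

The expected number of times satisfying (2.11) is at most $2^{i+3}a_i$. Their contribution to (2.10) is thus at most $2^{i+3}c_i$.

Let $\sigma$ be the first time satisfying (2.12). Then $\mathbb P_n(\sigma<\infty)\le2^{i+3}\Gamma_n(a_i,b)$. By (1.8), on $\{\sigma<\infty\}$,
$$\mathbb E_n\Big[\sum_{m=\sigma}^\zeta g(t_m)\Bigm|\mathcal F_\sigma\Big]=1-t_\sigma+g(t_\sigma)\le1.$$
So the times satisfying (2.12) also contribute at most $2^{i+3}c_i$ in the limit. Since $2^{i+4}c_i=2^{-i-2}$, (2.10) follows.

Now define finitely supported measures on $(0,1]$ by
$$\mu_n(A)=\mathbb E_n\sum_{m=1}^\zeta g(t_m)1_{\{g(t_m)\in A\}}.$$
By (1.8),
$$\mu_n((0,1])=1-t_0\to1,\qquad s_0=\int\frac{\psi(r)}r\,d\mu_n(r).\tag{2.13}$$
On the other hand, (2.10) and $g(t_m)\le t_m$ imply that $\operatorname{Lim}\mu_n((\tau,1])\le\frac14$ for every $\tau>0$. We can therefore choose recursively $n_1<n_2<\cdots$ and intervals $[l_j,h_j]\subset(0,1]$ with
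$$h_1=1,\qquad h_{j+1}=l_j/2,\qquad\mu_{n_j}([l_j,h_j])\ge\tfrac23.$$

Put $\psi(r)=(-1)^jr/3$ on $[l_j,h_j]$ and interpolate linearly in the gaps. Let $\psi=0$ on $(-\infty,0]$ and $\psi=\psi(1)$ on $[1,\infty)$. Then $\psi$ is $1$-Lipschitz and $|\psi(r)|\le|r|/3$. For $n=n_j$, (2.13) gives
$$(-1)^js_0\ge\tfrac13\big(\tfrac23-\tfrac13\big)=\tfrac19.$$
Hence $w_n(T)v$ diverges. This proves the proposition and Theorem 2.1. □

**Corollary 2.4.** *Let $E$ be a finite-dimensional normed space. Some prescribed scheme is valid in $\ell_2\oplus_2E$ if and only if $E$ is smooth. In particular, for every $\epsilon>0$ there is a uniformly convex space, $(1+\epsilon)$-isomorphic to $\ell_2$, in which no prescribed scheme is valid.*

*Proof.* Validity passes to closed subspaces, so necessity follows from Theorem 2.1. If $E$ is smooth, then $\ell_2\oplus_2E$ is uniformly smooth and Theorem 1.2(ii) applies. For the last assertion, take $E=\mathbb R^2$ with the uniformly convex, nonsmooth norm $\sqrt{s^2+t^2}+\epsilon|t|$. □

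**Remark 2.5.** In this last space the counterexample is $S\oplus I$ or $I\oplus T$. It is defined on the whole space, and the initial point $(e_1,v)$ does not depend on the scheme.

Implicit steps $y=\alpha x+(1-\alpha)Ty$ with prescribed $\alpha\in(0,1]$ do not help. Replacing them by sufficiently many Picard steps gives words that approximate $x_n$ within $\|x_0\|/n$, uniformly over nonexpansive mappings fixing $0$. Propositions 2.2 and 2.3 then apply to these words.

We now answer Question 1.3(ii). No assumption is made on the geometry of $X$.

**Theorem 2.6.** *Let $C$ be a nonempty closed convex subset of a Banach space, and let $T_1,\dots,T_N:C\to C$ be nonexpansive. The following are equivalent.*

(a) *Every nonempty closed convex subset of $C$ that is invariant under all $T_i$ meets $\Phi$.*

(b) *$\Phi\neq\emptyset$, and $\inf_wd(wx,\Phi)=0$ for every $x\in C$, where $w$ ranges over all words.*

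(c) *For every $x_0\in C$, the scheme (1.4) converges strongly to a point of $\Phi$.*

*If these conditions hold and the test points $z_i$ are dense in $C$, then $U_{n,n}$ converges pointwise in norm to a nonexpansive retraction of $C$ onto $\Phi$.*

*Proof.* Words preserve invariant convex sets, so (c) implies (a). The closure of $\{V_jx:j\ge1\}$ is invariant and midpoint convex, hence convex. This shows that (a) implies (b). It also shows that this closure contains every $wx$, so the infimum in (b) may be restricted to the $V_j$.

Assume (b), and let the $z_i$ be arbitrary. Every word $V$ is nonexpansive and fixes $\Phi$ pointwise. Hence
$$d(Vy,\Phi)\le d(y,\Phi),\qquad\|Vy-y\|\le2d(y,\Phi).\tag{2.14}$$
The $V_j$ are closed under composition. Treating the points one after another and using the first inequality, we see that a single $V_j$ carries any given finite set arbitrarily close to $\Phi$.

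We show by induction on $k$ that $U_{n,k}$ equals a fixed word $U_k$ for all large $n$, and that
$$\|V_lU_kz_i-U_kz_i\|\le2^{-k}\quad\text{for all }l\ge1,\ i\le k.\tag{2.15}$$
Start with $U_0=I$, and suppose that $U_{n,k-1}=U_{k-1}$ eventually. By the preceding paragraph and (2.14), some word $V_jU_{k-1}$ satisfies (2.15). Let $U_k$ be the one with least $j$. Each smaller index violates (1.5) for some fixed $l$ and $i$, and so is rejected for all large $n$. Thus $U_{n,k}=U_k$ eventually.

Fix $i\le k$. For large $n$, both $U_{n,n}$ and each $T_rU_{n,n}$ have the form $V_lU_k$. By (2.15), their values at $z_i$ lie within $2^{-k}$ of $U_kz_i$. Since $k$ is arbitrarily large, $\{U_{n,n}z_i\}$ is a Cauchy sequence whose limit belongs to $\Phi$. Taking all $z_i=x_0$ gives (c).

If the $z_i$ are dense, nonexpansiveness extends the convergence to all of $C$. The limit mapping is nonexpansive, takes values in the closed set $\Phi$, and fixes $\Phi$ pointwise. □

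Thus (1.4) converges from every initial point whenever any choice of words does, even a choice made with full knowledge of the mappings and the initial point.

Recall that $X$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point.

**Corollary 2.7.** *Suppose that $X$ has the fixed point property and $\Phi\ne\emptyset$. If $N=1$ or $X$ is strictly convex, then (1.4) converges strongly to a point of $\Phi$ for every $x_0\in C$.*

*Proof.* Let $K\subset C$ be nonempty, closed, convex, and invariant, and let $p\in\Phi$. The intersection of $K$ with a sufficiently large closed ball about $p$ is nonempty, bounded, and invariant. It contains a fixed point $y$ of $\frac1N\sum_iT_i$. If $N=1$, then $y\in\Phi$. In general,
$$y-p=\frac1N\sum_i(T_iy-p),\qquad\|T_iy-p\|\le\|y-p\|,$$
so strict convexity gives $T_iy=y$ for all $i$. Hence Theorem 2.6(a) holds. □

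**Remark 2.8.** Corollary 2.7 applies to every uniformly convex space [19], including the example in Corollary 2.4. For $N=1$ it also covers all uniformly nonsquare spaces [20] and a renorming of $\ell_1$ [21]. The preprint [22] states that every reflexive space has the fixed point property. Granting that result, (1.4) works for one mapping in every reflexive space, and for finite families in every strictly convex reflexive space. Nothing else here depends on [22].

The scheme (1.4) searches through words. We claim no rate for it, and its limit need not solve a given variational inequality. We also do not claim that smoothness alone ensures a valid prescribed scheme in infinite dimensions.
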